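\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}

\begin{document}
\title{Variance-Free Performance Bounds for Task Cloning in a MapReduce Cluster with Bulk Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cluster scheduler can fight stragglers by cloning: it starts several copies of a task together and keeps the first to finish. Known guarantees for the weighted flowtime of non-preemptive random tasks deteriorate as the variance of task durations grows. We show that cloning can remove this dependence. In our setting, all jobs arrive at time zero on $M$ identical machines, and copies have independent durations with known distributions and finite means. For single-task jobs and even $M$, running two copies of every job in a fixed order costs at most twice as much as the best adaptive policy without cloning, for all distributions. For jobs with any number of phases, we design a policy within a factor $56+\epsilon$ of the best adaptive cloning policy, provided that the speedup from cloning is concave and sublinear. For arbitrary distributions, the same factor holds against cloning policies that give no task more than a quarter of the cluster. Finally, we compare cloning with straggler detection, which may preempt and relaunch copies and learns the duration of a copy after running a fixed fraction of it. Under concave sublinear speedup, the worst-case ratio between the two optima is $\Theta(\log M/\log\log M)$.
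\end{abstract}

\section{Introduction}
A MapReduce job \cite{DG} runs in phases, and each phase waits for the slowest task of the previous one. A single straggler can therefore hold up a whole job. Clusters respond in one of two ways. Under \emph{cloning} \cite{Dolly}, all copies of a task start together and are left alone until one finishes. Under \emph{straggler detection} \cite{Mantri}, the scheduler watches the running copies and adds or replaces copies as it sees fit.

Xu and Lau \cite{XL} formulate cloning as a stochastic program that minimizes the expected weighted sum of job flowtimes. For jobs that arrive together, they state a ratio of two when the variance of task durations is negligible, and they note that their algorithm has no constant ratio otherwise. Their algorithm for this case makes no clones, since sublinear speedup means that a clone never saves machine time on average. The guarantee thus covers only clusters without stragglers, and the algorithm leaves out the remedy for stragglers.

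This suggests a question: \emph{is cloning itself enough to remove the condition on the variance?} The condition is a serious obstacle. Without cloning, no distribution-independent guarantee is known for the weighted objective, even if each job is a single task \cite{ASV}.

We answer the question affirmatively. The mean duration of a task is a poor measure of the delay that it causes to others, because the mean may come from a rare long run that blocks only one machine. The mean of the \emph{faster of two copies} turns out to be a valid measure for every distribution. A scheduler that may clone can also achieve this mean, by doubling the number of copies. We develop this observation against three increasingly strong benchmarks. All results are for bulk arrivals and independent copies.

\begin{itemize}
\item After discussing earlier work in Section~\ref{sec:related}, we set up the model and prove the identity behind the doubling argument (Section~\ref{sec:model}).
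\item For single-task jobs and $M\ge2$, a list policy with two copies per job is within a factor $M/\lfloor M/2\rfloor$ of the best policy without cloning. The distributions need only have finite means (Section~\ref{sec:single}).
\item For multi-phase jobs with concave sublinear speedup, we give a $(56+\epsilon)$-approximation to the best cloning policy. This is a constant-factor approximation for the bulk-arrival program of \cite{XL}, given the distributions, whatever their variance. The assumption on the speedup can be dropped if the benchmark uses at most $(M+1)/4$ copies per task (Section~\ref{sec:multi}).
\item Under concave sublinear speedup, cloning loses at most a factor $O(\log M/\log\log M)$ to detection schemes that need a fixed fraction of a copy's duration to learn it. Pareto durations attain this order (Section~\ref{sec:detect}). Section~\ref{sec:concl} concludes.
\end{itemize}

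\section{Related Work}\label{sec:related}
The closest work is \cite{XL}, whose model we adopt. The same authors compare cloning and detection under different loads in \cite{XL14}. The trade-off between latency and machine time under replication and relaunch is analyzed in \cite{WJW,JSW,AS}. Sun, Koksal and Shroff \cite{SKS} obtain near-optimal replication policies for service times that are new-better-than-used or new-worse-than-used. Approximation algorithms for redundant execution with memoryless failures and the makespan objective appear in \cite{LR,CDFKS}. We know of no earlier constant approximation for the cloning program with general variance, and of no tight worst-case comparison of this program with detection.

Without cloning, single-task jobs give the classical problem $P\,||\,\E[\sum w_jC_j]$. Let $\Delta$ bound the squared coefficients of variation. The rule WSEPT lists jobs by decreasing ratio of weight to mean. M\"ohring, Schulz and Uetz \cite{MSU} proved an $O(1+\Delta)$ guarantee for it, which von Aspern, Schulz and Vairo \cite{ASV} recently improved to the tight order $O(1+\sqrt\Delta)$. The guarantees of Skutella and Uetz \cite{SU} for precedence constraints also grow with $\Delta$. For $n$ unweighted jobs, Im, Moseley and Pruhs \cite{IMP} obtain $O(\log^2n+M\log n)$. Simple policies cannot achieve a constant: index policies lose $\Omega(\Delta^{1/4})$ \cite{EFMM}, and list policies lose $\Omega(\log n)$ already on two machines \cite{Hwang}. Theorem~\ref{thm:pair} shows that both barriers disappear once each job is duplicated on the same cluster. It does not settle the classical problem, in which independent copies are unavailable.

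Several of our tools are borrowed. We use the parallel-machine inequality of \cite{EEI} in the manner of \cite{MSU}, an interval-indexed linear program as in \cite{HSSW}, deliberate idleness as in \cite{CMNS,SU}, and the threshold bound on expected maxima of \cite{LaiR}. Proposition~\ref{prop:dec} is a form of the decoupling inequality for maxima \cite{Hit}. Charging each copy according to its chance of success comes from the theory of restarts \cite{LSZ}. We prove each of these in the form that we need.

\section{System Model and Problem Formulation}\label{sec:model}
The cluster has $M$ identical machines, each running at most one copy at a time. Jobs $J_1,\dots,J_n$ with weights $w_i>0$ are present at time zero. Job $J_i$ is a sequence of phases $J_i^1,J_i^2,\dots$, each a nonempty set of tasks. A MapReduce job has two phases. A task is \emph{ready} once all earlier phases of its job are complete, and only ready tasks may run.

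Every copy of task $j$ has a duration distributed as a positive random variable $X_j$ with finite mean and tail $\bar F_j(t)=\Pr(X_j>t)$. All durations are independent. A task completes when its first copy finishes, and its other copies are then cancelled. The flowtime $f_i$ is the time at which $J_i$ completes.

\subsection{Speedup functions}
A task that starts with $x$ copies has mean duration and speedup
\[
\mu_j(x)=\int_0^\infty\bar F_j(t)^x\,dt,\qquad s_j(x)=\mu_j(1)/\mu_j(x).
\]
In \cite{XL}, $s_j$ is assumed to be concave with $s_j(x)\le x$. We only use the following consequence, and we say so whenever we do:
\begin{equation}\tag{C}\label{C}
x\mu_j(x)\text{ is nondecreasing over the integers }x\ge1,\text{ for every task }j.
\end{equation}
To derive it, put $s_j(0)=0$. Since $s_j(2)-s_j(1)\le1=s_j(1)$, the increments of $s_j$ are nonincreasing. Hence so is their running average $s_j(x)/x$.

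\subsection{Three classes of policies}
A policy knows the distributions. It may randomize, leave machines idle, and adapt to everything that it has observed. Its cost is $\sum_iw_i\E f_i$, and we only consider policies of finite cost.
\begin{itemize}
\item A \emph{cloning policy} starts each task $j$ once, at a time $S_j$, on $x_j$ idle machines. These stay occupied for the duration $Y_j$ of the fastest copy. The policy observes completions, and it may choose $S_j$ and the \emph{width} $x_j$ adaptively.
\item A \emph{plain policy} is a cloning policy with all $x_j=1$.
\item A \emph{detection policy} may start, suspend, migrate, resume or kill copies at any time. It learns the duration $X$ of a copy when that copy has run for time $\eta X$. Here $\eta\in(0,1]$ is a parameter of the model, and $\eta=1$ means that only completions are observed.
\end{itemize}
The infimum costs satisfy $\OPT_{\rm det}\le\OPT_{\rm clone}\le\OPT_{\rm plain}$. The program in \cite{XL} also lets a reduce task hold machines before it is ready. A cloning policy can imitate this by leaving those machines idle.

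For a cloning policy, order the tasks by launch, with simultaneous launches in the order of decision. Let $\mathcal G_j$ consist of the policy's random choices and the durations of all copies of the tasks launched before $j$, including those still running. Then $S_j$ and $x_j$ are determined by $\mathcal G_j$, and
\[
\Pr(Y_j>t\mid\mathcal G_j)=\bar F_j(t)^{x_j}.
\]
Our lower bounds count only an initial part of each run. Define the \emph{shortened duration}
\[
\tilde Y_j=\int_0^{Y_j}\bar F_j(t)^{x_j}\,dt .
\]

\begin{prop}\label{prop:short}
Under every cloning policy,
\[
\tilde Y_j\le\min\{Y_j,\ \mu_j(x_j)\}\qquad\text{and}\qquad\E[\tilde Y_j\mid\mathcal G_j]=\mu_j(2x_j).
\]
\end{prop}
\begin{proof}
The integrand is at most one, and its integral over $[0,\infty)$ is $\mu_j(x_j)$. This gives the inequality. By Fubini's theorem, the conditional mean is $\int_0^\infty\Pr(Y_j>t\mid\mathcal G_j)\bar F_j(t)^{x_j}dt=\mu_j(2x_j)$.
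\end{proof}

Thus a run with $x$ copies contains a \emph{bounded} initial part whose mean equals the mean of an entire run with $2x$ copies.

\section{Single-Task Jobs: Two Copies Suffice}\label{sec:single}
In this section each job is one task, and both are indexed by $j$.

\subsection{Algorithm design}
Algorithm~\ref{alg:pair} needs one number per distribution, namely $\mu_j(2)$.

\begin{algorithm}
\caption{List scheduling on pairs of machines}\label{alg:pair}
Form $\lfloor M/2\rfloor$ disjoint pairs of machines\;
Number the jobs so that $w_j/\mu_j(2)$ is nonincreasing\;
Whenever a pair is idle, start two copies of the next job on it\;
\end{algorithm}

\subsection{Bounding the weighted flowtime}
The key step is a lower bound for the classical problem in which no second moment appears.

\begin{lemma}\label{lem:lb}
For single-task jobs numbered as in Algorithm~\ref{alg:pair},
\[
\OPT_{\rm plain}\ \ge\ \mathrm{LB}:=\sum_jw_j\Big(\frac1M\sum_{k<j}\mu_k(2)+\frac12\mu_j(1)\Big).
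\]
\end{lemma}

\begin{theorem}\label{thm:pair}
Consider single-task jobs with arbitrary distributions of finite mean, and let $M\ge2$.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:pair} costs at most $\frac{M}{\lfloor M/2\rfloor}\OPT_{\rm plain}$. The factor is $2$ for even $M$ and never exceeds $3$.
\item[(b)] WSEPT, which makes no clones, costs at most $\max\{2,\max_js_j(2)\}\,\OPT_{\rm plain}$.
\end{enumerate}
\end{theorem}
Both statements are proved in Appendix~\ref{app:pair}.

\begin{remark}
The factor in (a) is tight for Algorithm~\ref{alg:pair}, as many identical deterministic jobs show. Part (b) covers the offline algorithm of \cite{XL} on single-task jobs, with its variance coefficient set to zero. Their assumption $s_j(2)\le2$ therefore already gives ratio two against plain policies in this case. The quantity $1-1/s_j(2)$ is the Gini index of $X_j$, which has been used as a parameter for stochastic extensible bin packing \cite{SS}. The bound in (b) is finite even when $\Delta=\infty$.
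\end{remark}

\section{Multi-Phase Jobs: Approximating the Best Cloning Policy}\label{sec:multi}
We now allow several tasks and phases per job, and the benchmark may choose widths adaptively. Our algorithm fixes all its widths at time zero.

\subsection{Scheduling with fixed widths}
Let $h=\lceil M/2\rceil$. Given widths $y_j\in\{1,\dots,h\}$, define the \emph{work} and the \emph{span} of $J_i$ by
\[
V_i=\sum_{j\in J_i}y_j\mu_j(y_j),\qquad
L_i=\sum_cL_{ic},\qquad
L_{ic}=\int_0^\infty\min\Big\{1,\sum_{j\in J_i^c}\bar F_j(t)^{y_j}\Big\}dt .
\]
By the union bound, $L_{ic}$ is at least the expected duration of the longest task in phase $c$. Put $e_j(y,\theta)=\int_\theta^\infty\bar F_j(t)^ydt$. Then
\begin{equation}\label{eq:thr}
L_{ic}=\min_{\theta\ge0}\Big\{\theta+\sum_{j\in J_i^c}e_j(y_j,\theta)\Big\},
\end{equation}
where the minimum is attained at the point where the sum of the tails drops to one or below.

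A job that is between two phases may find the cluster filled by long tasks of less important jobs. We limit this by admitting work slowly. Given an order of the jobs, the \emph{paced policy} admits the $i$th job at time
\[
R_i=\frac4M\sum_{k\le i}V_k .
\]
Whenever a ready, unstarted task $j$ of an admitted job finds $y_j$ idle machines, the policy starts it with width $y_j$. Ties are broken by index.

\begin{lemma}\label{lem:pace}
For any widths $y_j\le h$ and any job order, the paced policy satisfies $\E f_i\le2(R_i+L_i)$ for every job.
\end{lemma}
The proof is in Appendix~\ref{app:pace}.

\subsection{Algorithm design}
It remains to choose the widths and the order. Fix $\epsilon\in(0,1]$ and put $\delta=\epsilon/56$, $\mu_{\min}=\min_j\mu_j(M)$ and $\mu_{\rm tot}=\sum_j\mu_j(1)$. Let the grid $\Gamma$ consist of the numbers $\delta\mu_{\min}(1+\delta)^\ell$, $\ell=0,1,\dots$, up to the first that is at least $\mu_{\rm tot}$.

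A \emph{plan} for $J_i$ consists of a label $t_i\in\Gamma$, a threshold $\theta_{ic}\in\Gamma$ for each phase, and a width $y_j\le h$ for each task. The program below optimizes over random plans. Its variables $\alpha_{it}$, $\beta_{ict\theta}$ and $\gamma_{jt\theta y}$ are the probabilities that $t_i=t$, that $(t_i,\theta_{ic})=(t,\theta)$, and that $(t_i,\theta_{ic},y_j)=(t,\theta,y)$, where $j\in J_i^c$.
\begin{subequations}\label{LP}
\begin{align}
\min\quad&\sum_iw_i\Big[8\sum_tt\,\alpha_{it}+\sum_{c,t,\theta}\theta\,\beta_{ict\theta}
+\sum_{j\in J_i}\sum_{t,\theta,y}\Big(\frac{4y\mu_j(y)}M+e_j(y,\theta)\Big)\gamma_{jt\theta y}\Big]\\
\text{s.t.}\quad&\sum_t\alpha_{it}=1,\quad\sum_\theta\beta_{ict\theta}=\alpha_{it},\quad\sum_y\gamma_{jt\theta y}=\beta_{ict\theta}\ \ (j\in J_i^c),\quad\alpha,\beta,\gamma\ge0,\label{LP:marg}\\
&\sum_{t'\le t}\ \sum_{j,\theta,y}y\mu_j(y)\,\gamma_{jt'\theta y}\le2Mt\qquad(t\in\Gamma).\label{LP:cap}
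\end{align}
\end{subequations}

\begin{algorithm}
\caption{Paced cloning}\label{alg:lp}
Solve the linear program \eqref{LP}\;
Independently for each job, draw $t_i$ from $\alpha$, then each $\theta_{ic}$ from $\beta$ given $t_i$, then each $y_j$ from $\gamma$ given $(t_i,\theta_{ic})$\;
Order the jobs by nondecreasing label and run the paced policy with widths $y_j$\;
\end{algorithm}

The size of \eqref{LP} is polynomial in the number of tasks, $M$, $1/\epsilon$ and $\log(\mu_{\rm tot}/\mu_{\min})$. Its coefficients are tail integrals, so Algorithm~\ref{alg:lp} uses more than two moments. For distributions given by finite lists of rational values and probabilities, it runs in time polynomial in the input length, $M$ and $1/\epsilon$.

\subsection{Approximation analysis}
We obtain a random plan by simulating the benchmark and doubling the widths that it chooses. These widths are correlated with the simulated durations. The next proposition bounds the loss from using them with fresh durations.

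\begin{prop}\label{prop:dec}
Fix a cloning policy and a set $A$ of tasks. Let $Z_j=Y_j$ for all $j$, or let $Z_j=S_j+Y_j$ for all $j$. Put $p_j(t)=\Pr(Z_j>t\mid\mathcal G_j)$. Then
\[
\E\int_0^\infty\min\Big\{1,\sum_{j\in A}p_j(t)\Big\}dt\le2\,\E\max_{j\in A}Z_j .
\]
\end{prop}
\begin{proof}
Fix $t$ and write $Z=\max_{j\in A}Z_j$. Let $I_j$ indicate that no task $k\in A$ launched before $j$ has $Z_k>t$. This is determined by $\mathcal G_j$, and $\sum_{j\in A}I_j\one\{Z_j>t\}=\one\{Z>t\}$. Hence $\E\sum_{j\in A}I_jp_j(t)=\Pr(Z>t)$. If $Z\le t$, then every $I_j$ equals one. Therefore
\[
\min\Big\{1,\sum_{j\in A}p_j(t)\Big\}\le\sum_{j\in A}I_jp_j(t)+\one\{Z>t\}.
\]
Take expectations and integrate over $t$.
\end{proof}

\begin{lemma}\label{lem:double}
Let $\pi$ be a cloning policy with flowtimes $f_i^\pi$. Assume that \eqref{C} holds, or that $\pi$ always has $x_j\le(M+1)/4$. From a run of $\pi$, define
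\[
y_j=\min\{2x_j,h\},\qquad T_i=\max_{j\in J_i}\big(S_j+\mu_j(x_j)\big),
\]
and let $V_i,L_i$ be the work and span for these random widths. Then
\begin{enumerate}
\item[(a)] $\E T_i\le2\,\E f_i^\pi$;
\item[(b)] $\sum_i\E[V_i\one\{T_i\le t\}]\le2Mt$ for all $t\ge0$;
\item[(c)] $\E V_i\le2M\,\E f_i^\pi$;
\item[(d)] $\E L_i\le4\,\E f_i^\pi$.
\end{enumerate}
\end{lemma}
Appendix~\ref{app:double} proves the lemma. Together with Lemma~\ref{lem:pace}, it yields our main theorem.

\begin{theorem}\label{thm:main}
Let the jobs have any number of phases, and let all durations have finite means.
\begin{enumerate}
\item[(a)] Under \eqref{C}, Algorithm~\ref{alg:lp} has expected cost at most $(56+\epsilon)\OPT_{\rm clone}$.
\item[(b)] For arbitrary distributions, its expected cost is at most $(56+\epsilon)\cost(\pi)$ for every cloning policy $\pi$ that uses at most $(M+1)/4$ copies per task. For $M\ge3$, this includes all plain policies.
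\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:main}.

\section{Cloning versus Straggler Detection}\label{sec:detect}
A detection policy has two advantages. It can abandon slow copies to save work, and it can reserve extra copies for the tasks that turn out to be slow. Under \eqref{C}, we show that the first advantage is worth only a constant factor, and we determine the worth of the second. Let $\lambda$ be the least integer with $\lambda\ge2$ and $\lambda^\lambda\ge M$. Then $\lambda=(1+o(1))\ln M/\ln\ln M$.

\subsection{The upper bound}
The next lemma compares the work of a copy that is abandoned at age $\tau$ with the work of a cloned run.

\begin{lemma}\label{lem:restart}
Assume \eqref{C}, and let $\Pr(X_j\le\theta)>0$. Then there is a least integer $b\ge1$ with $\mu_j(b)\le5\theta$, and
\[
\E\min\{X_j,\tau\}\ \ge\ \tfrac1{10}\,b\mu_j(b)\Pr(X_j\le\tau)\qquad\text{for all }0\le\tau\le\theta .
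\]
\end{lemma}

\begin{theorem}\label{thm:upper}
Assume \eqref{C}. For every detection policy $\pi$, there is a cloning policy with $\E f_i\le(1000\lambda/\eta)\,\E f_i^\pi$ for all jobs simultaneously. In particular, $\OPT_{\rm clone}\le(1000\lambda/\eta)\OPT_{\rm det}$, and Algorithm~\ref{alg:lp} is within a factor $O(\lambda/\eta)$ of $\OPT_{\rm det}$.
\end{theorem}
Appendix~\ref{app:upper} contains both proofs.

\begin{remark}
Condition \eqref{C} cannot be dropped here. Take one task whose duration is $1$ or $H$ with equal probability. Restarting after each unit of time finishes it in expected time two, whereas every cloning policy needs at least $2^{-M}H$.
\end{remark}

\subsection{A matching lower bound}
The bound is attained within the Pareto family, which is the example used in \cite{XL}. Let $\bar F(t)=t^{-3}$ for $t\ge1$. The variance is finite, and $s(x)=(3x-1)/(2x)$ is increasing, concave and at most $x$ for $x\ge1$.

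\begin{theorem}\label{thm:lower}
Consider one job of weight one, with a single phase of $M\lceil\ln M\rceil$ such tasks. For all sufficiently large $M$ and every $\eta\in(0,1]$,
\[
\OPT_{\rm det}\le7\lceil\ln M\rceil\qquad\text{and}\qquad\OPT_{\rm clone}\ge\frac{\lambda}{200}\,\OPT_{\rm det}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:lower}. For fixed $\eta$, the worst-case value of $\OPT_{\rm clone}/\OPT_{\rm det}$ under \eqref{C} is therefore $\Theta(\log M/\log\log M)$.

\begin{remark}
On this instance, the longest of the single-copy durations exceeds $M^{1/3}$ with probability at least $1/2$. So $\OPT_{\rm plain}\ge M^{1/3}/2$, while Theorem~\ref{thm:upper} with $\eta=1$ gives $\OPT_{\rm clone}=O(\log^2M)$. Declining to clone can thus lose a polynomial factor, even though the speedup is sublinear and the tasks outnumber the machines.
\end{remark}

\section{Conclusions}\label{sec:concl}
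For bulk arrivals and independent copies, doubling the number of copies replaces any assumption on the variance. It gives ratio two against plain policies for single-task jobs on an even number of machines. Under concave sublinear speedup, it gives a constant ratio against all cloning policies for multi-phase jobs, and the remaining gap to detection is $\Theta(\log M/\log\log M)$ for fixed $\eta$. We have not optimized the constants in Theorems~\ref{thm:main}--\ref{thm:lower}, and we make no claim about flowtime under online arrivals. It remains open whether a constant ratio is possible with neither \eqref{C} nor a limit on the benchmark's widths.

\appendices

\section{Proofs of Lemma~\ref{lem:lb} and Theorem~\ref{thm:pair}}\label{app:pair}
\begin{proof}[Proof of Lemma~\ref{lem:lb}]
Fix a plain policy. Write $\nu_j=\mu_j(2)$, $N_k=\sum_{j\le k}\nu_j$ and $B_j=\E S_j+\mu_j(1)/2$. Then $\E f_j=B_j+\mu_j(1)/2$.

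Fix $k$, and let $g(t)$ count the intervals $[S_j,S_j+\tilde Y_j)$ with $j\le k$ that contain $t$. Since $\tilde Y_j\le Y_j$, we have $0\le g\le M$. Among such functions with a given integral, $\int tg(t)\,dt$ is smallest when $g=M$ on an initial interval. Hence, in every realization,
\[
\sum_{j\le k}\tilde Y_j\Big(S_j+\frac{\tilde Y_j}2\Big)=\int_0^\infty tg(t)\,dt\ \ge\ \frac1{2M}\Big(\sum_{j\le k}\tilde Y_j\Big)^2 .
\]
Proposition~\ref{prop:short} gives $\E[\tilde Y_jS_j]=\nu_j\E S_j$ and $\E\tilde Y_j^2\le\mu_j(1)\nu_j$. Taking expectations, with Jensen's inequality on the right, we obtain
\[
\sum_{j\le k}\nu_jB_j\ge\frac{N_k^2}{2M}.
\]
Let $\rho_k=w_k/\nu_k$ and $\rho_{n+1}=0$. This sequence is nonincreasing, so
\[
\sum_jw_jB_j=\sum_k(\rho_k-\rho_{k+1})\sum_{j\le k}\nu_jB_j
\ge\frac1{2M}\sum_k\rho_k(N_k^2-N_{k-1}^2)\ge\frac1M\sum_kw_kN_{k-1}.
\]
Adding $\sum_jw_j\mu_j(1)/2$ proves the lemma.
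\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
(a) Let $P=\lfloor M/2\rfloor$. Until job $j$ starts, all $P$ pairs are busy with earlier jobs, so $S_j\le\sum_{k<j}Y_k/P$. Since $\mu_j(2)\le\mu_j(1)$ and $M/P\ge2$, the cost is at most
\[
\sum_jw_j\Big(\frac1P\sum_{k<j}\mu_k(2)+\mu_j(2)\Big)\le\frac MP\,\mathrm{LB}.
\]

(b) Let $\prec$ be the WSEPT order. In the same way, WSEPT costs at most
\[
\frac1M\sum_jw_j\sum_{k\prec j}\mu_k(1)+\sum_jw_j\mu_j(1).
\]
Each pair $\{j,k\}$ contributes $\min\{w_j\mu_k(1),w_k\mu_j(1)\}$ to the double sum. So this sum does not decrease if $\prec$ is replaced by the order of Lemma~\ref{lem:lb}. Now substitute $\mu_k(1)=s_k(2)\mu_k(2)$ in it and compare with $\mathrm{LB}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:pace}}\label{app:pace}
\begin{proof}
The widths are fixed, so the durations $Y_j$ are independent. Put
\[
W_k=\sum_{j\in J_k}y_jY_j,\qquad D_i=\sum_c\max_{j\in J_i^c}Y_j .
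\]
Then $\E W_k=V_k$ and $\E D_i\le L_i$.

There are two kinds of moments in $[R_i,f_i)$. In the first kind, all tasks of the current phase of $J_i$ have started. These moments have total length at most $D_i$. In the second kind, a ready task of $J_i$ is waiting. Then at most $h-1<M/2$ machines are idle, and the busy machines all serve jobs with $R_k<f_i$. Consequently,
\begin{equation}\label{eq:path}
f_i\le R_i+D_i+\frac2M\sum_kW_k\one\{R_k<f_i\}.
\end{equation}
In particular, $\E f_i$ is finite.

Whether $f_i\le R_k$ is decided by the tasks started before time $R_k$, and none of these belongs to $J_k$. So the event $\{R_k<f_i\}$ is a function of the durations outside $J_k$ and is independent of $W_k$. For $k=i$, this event is certain. Moreover, the definition of the admission times gives $\sum_kV_k\one\{R_k<t\}\le Mt/4$ for every $t\ge0$. Taking expectations in \eqref{eq:path} yields
\[
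\E f_i\le R_i+L_i+\frac2M\,\E\sum_kV_k\one\{R_k<f_i\}\le R_i+L_i+\frac12\E f_i .\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:double}}\label{app:double}
\begin{proof}
(a) Take $A=J_i$ and $Z_j=S_j+Y_j$ in Proposition~\ref{prop:dec}, so that $\max_{j\in A}Z_j=f_i^\pi$. For each $j\in J_i$,
\[
S_j+\mu_j(x_j)=\int_0^\infty p_j(t)\,dt\le\int_0^\infty\min\Big\{1,\sum_{k\in J_i}p_k(t)\Big\}dt .
\]
The right side therefore bounds $T_i$, and its mean is at most $2\E f_i^\pi$.

(b) We first note that
\begin{equation}\label{eq:area}
y_j\mu_j(y_j)\le2x_j\mu_j(2x_j)=2\,\E[x_j\tilde Y_j\mid\mathcal G_j].
\end{equation}
Under \eqref{C}, the inequality follows from $y_j\le2x_j$. If instead the integer $x_j$ is at most $(M+1)/4$, then $2x_j\le h$ and $y_j=2x_j$.

Let $A_j$ be the event $S_j+\mu_j(x_j)\le t$. It is determined by $\mathcal G_j$, and it holds for all $j\in J_i$ when $T_i\le t$. By \eqref{eq:area},
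\[
\sum_i\E[V_i\one\{T_i\le t\}]\le2\,\E\sum_jx_j\tilde Y_j\one_{A_j}.
\]
Task $j$ occupies $x_j$ machines throughout $[S_j,S_j+\tilde Y_j)$. On $A_j$, this interval lies in $[0,t]$, because $\tilde Y_j\le\mu_j(x_j)$. Hence the last sum is at most $Mt$ in every realization.

(c) By \eqref{eq:area}, $\E V_i\le2\,\E\sum_{j\in J_i}x_jY_j\le2M\,\E f_i^\pi$.

(d) If $x_j\le h$, then $y_j\ge x_j$. Otherwise $y_j=h$. Hence
\[
L_i\le\sum_c\int_0^\infty\min\Big\{1,\sum_{j\in J_i^c}\bar F_j(t)^{x_j}\Big\}dt+\sum_{j\in J_i}\mu_j(h)\one\{x_j>h\}.
\]
Apply Proposition~\ref{prop:dec} to each phase with $Z_j=Y_j$. The first term has mean at most $2\,\E\sum_c\max_{j\in J_i^c}Y_j$. This is at most $2\E f_i^\pi$, since the phases run one after another.

The second term can be nonzero only in the case where \eqref{C} is assumed. There, $x_j>h$ implies $\mu_j(h)\le(x_j/h)\mu_j(x_j)\le2\mu_j(x_j)$. Two tasks of width greater than $h$ cannot run at the same time. The second term thus has mean at most $2\,\E\sum_{j\in J_i}Y_j\one\{x_j>h\}\le2\E f_i^\pi$.
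\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
For a plan of $J_i$, write $\hat L_i=\sum_c\big(\theta_{ic}+\sum_{j\in J_i^c}e_j(y_j,\theta_{ic})\big)$. By \eqref{eq:thr}, $\hat L_i\ge L_i$. For random plans with marginals $\alpha,\beta,\gamma$, the objective of \eqref{LP} equals
\[
\sum_iw_i\,\E\Big[8t_i+\frac4MV_i+\hat L_i\Big],
\]
and \eqref{LP:cap} reads $\sum_i\E[V_i\one\{t_i\le t\}]\le2Mt$. Let $\mathrm{LP}$ denote the optimal value.

\emph{The program is cheap.} Let $\pi$ satisfy the hypothesis of Lemma~\ref{lem:double}, and take $y_j$ and $T_i$ from that lemma. Let $t_i$ be $T_i$ rounded up to $\Gamma$, or $\max\Gamma$ if $T_i$ is larger than that. Since $T_i\ge\mu_{\min}$, we have $t_i\le(1+\delta)T_i$.

For each phase, round a minimizer $\theta^*$ of \eqref{eq:thr} up to $\Gamma$. This is possible because $\theta^*\le L_{ic}\le\mu_{\rm tot}$. The rounding adds at most $\delta\max\{\mu_{\min},\theta^*\}\le\delta L_{ic}$ to the threshold and increases no $e_j$. Hence $\hat L_i\le(1+\delta)L_i$.

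The marginals of these plans satisfy \eqref{LP:marg}. For $t<\max\Gamma$, the event $t_i\le t$ implies $T_i\le t$, so \eqref{LP:cap} follows from Lemma~\ref{lem:double}(b). For $t=\max\Gamma$, it follows from $\sum_iV_i\le h\mu_{\rm tot}$. Parts (a), (c) and (d) of the lemma now give
\[
\mathrm{LP}\le(1+\delta)(16+8+4)\cost(\pi)=28(1+\delta)\cost(\pi).
\]

\emph{The rounding loses a factor of two.} In Algorithm~\ref{alg:lp},
\[
R_i\le\frac4MV_i+\frac4M\sum_{k\ne i}V_k\one\{t_k\le t_i\}.
\]
The plans of the other jobs are independent of $t_i$. By \eqref{LP:cap}, the last term has conditional mean at most $8t_i$ given $t_i$. Apply Lemma~\ref{lem:pace} conditionally on all plans. The expected cost is at most
\[
2\sum_iw_i\,\E\Big[8t_i+\frac4MV_i+L_i\Big]\le2\,\mathrm{LP}\le(56+\epsilon)\cost(\pi).
\]
The two cases of Lemma~\ref{lem:double} give the two parts of the theorem.
\end{proof}

\section{Proofs of Lemma~\ref{lem:restart} and Theorem~\ref{thm:upper}}\label{app:upper}
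\begin{proof}[Proof of Lemma~\ref{lem:restart}]
Take $\tau\le\theta$ with $p=\Pr(X_j\le\tau)>0$. The choice $\tau=\theta$ qualifies, and there is nothing to prove when $p=0$. Let $y=\lceil1/p\rceil\le2/p$. For $t\ge\tau$ we have $\bar F_j(t)^y\le e^{-1}$. Using \eqref{C} and splitting the integral at $\tau$,
\[
\mu_j(y)\le4\mu_j(4y)\le4\,\E\min\{X_j,\tau\}+4e^{-3}\mu_j(y).
\]
As $4e^{-3}<1/5$, it follows that $\mu_j(y)\le5\,\E\min\{X_j,\tau\}\le5\theta$. So $b$ exists and $b\le y$. By \eqref{C} again,
\[
b\mu_j(b)\le y\mu_j(y)\le\frac{10}p\,\E\min\{X_j,\tau\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $D_{ic}$ be the time under $\pi$ from the moment phase $J_i^c$ becomes ready until it completes. Put $\theta_{ic}=4\E D_{ic}$ and $\theta_i=\sum_c\theta_{ic}=4\E f_i^\pi$. Order the jobs by nondecreasing $\theta_i$.

\emph{The work done by $\pi$.} Fix $j\in J_i^c$. Call a copy of $j$ \emph{good} if its duration is at most $\theta_{ic}$ and it finishes by time $\theta_i$. By Markov's inequality, $D_{ic}\le\theta_{ic}$ and $f_i^\pi\le\theta_i$ both hold with probability at least $1/2$, and then $j$ has a good copy. In particular, $\Pr(X_j\le\theta_{ic})>0$. Let $b_j$ be the integer given by Lemma~\ref{lem:restart} for $\theta=\theta_{ic}$.

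Draw the durations of the first, second and later copies of every task in advance. Fix one copy of $j$, with duration $X$, and condition on all other durations and on the policy's random choices. Let $\sigma\ge0$ be the processing that this copy would receive by time $\theta_i$ if its duration were never revealed. Put $\tau=\min\{\theta_{ic},\sigma/\eta\}$, which does not depend on $X$.

The actual run agrees with this hypothetical run until the copy has been processed for time $\eta X$. So the copy can be good only if $X\le\tau$. It also receives processing at least $\min\{\eta X,\sigma\}\ge\eta\min\{X,\tau\}$ by time $\theta_i$. By Lemma~\ref{lem:restart}, its expected processing by that time is at least $\eta b_j\mu_j(b_j)/10$ times the probability that it is good.

Summing over the copies, task $j$ receives expected processing at least $\eta b_j\mu_j(b_j)/20$ in $[0,\theta_i]$. Write $Q_i=\sum_{j\in J_i}b_j\mu_j(b_j)$. The cluster supplies processing at most $M\theta_i$ in this interval, and $\theta_k\le\theta_i$ for $k\le i$. Therefore
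\begin{equation}\label{eq:Q}
\sum_{k\le i}Q_k\le20M\theta_i/\eta .
\end{equation}

\emph{The cloning policy.} Run the paced policy in this order with widths $y_j=\min\{\lambda b_j,h\}$. By \eqref{C},
\[
y_j\mu_j(y_j)\le\lambda b_j\mu_j(\lambda b_j)\le\lambda b_j\mu_j(b_j).
\]
Thus $V_i\le\lambda Q_i$, and \eqref{eq:Q} gives $R_i\le80\lambda\theta_i/\eta$.

To bound the span, use the threshold $5\lambda\theta_{ic}$ in \eqref{eq:thr}. Beyond this threshold, Markov's inequality gives $\bar F_j(t)^{b_j}\le\mu_j(b_j)/t\le1/\lambda$. If $y_j=\lambda b_j$, then
\[
e_j(y_j,5\lambda\theta_{ic})\le\lambda^{1-\lambda}\mu_j(b_j)\le\lambda b_j\mu_j(b_j)/M .
\]
If $y_j=h$, then
\[
e_j(y_j,5\lambda\theta_{ic})\le\mu_j(h)\le\lambda b_j\mu_j(b_j)/h\le2\lambda b_j\mu_j(b_j)/M .
\]
Hence $L_i\le5\lambda\theta_i+2\lambda Q_i/M\le45\lambda\theta_i/\eta$. By Lemma~\ref{lem:pace},
\[
\E f_i\le250\lambda\theta_i/\eta=(1000\lambda/\eta)\,\E f_i^\pi .
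\]
The claim about Algorithm~\ref{alg:lp} follows from Theorem~\ref{thm:main}(a).
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
Write $K=\lceil\ln M\rceil$ and $N=KM$, and let $f$ be the flowtime of the job.

\emph{Detection.} Work in rounds of length two. In each round, give one fresh copy to each of $M$ unfinished tasks, or to all of them if fewer remain. Kill the surviving copies at the end of the round. Each attempt succeeds with probability $7/8$. The expected number of attempts is $8N/7$, so the expected number of full rounds is at most $8K/7$.

Once fewer than $M$ tasks remain, more than $r$ further rounds are needed with probability at most $\min\{1,M8^{-r}\}$. Summing over $r\ge0$ gives at most $\lceil\log_8M\rceil+8/7\le K+8/7$. Therefore
\[
\OPT_{\rm det}\le2\,(8K/7+K+8/7)\le7K .
\]

\emph{Cloning.} Put $q=\lfloor\ln M/(7\ln K)\rfloor$ and $H=qK/2$. For large $M$, we have $q\ge1$ and $1\le H\le K^2$. Fix any cloning policy, and call a task \emph{narrow} if $x_j\le q$. Whether a task is narrow is determined by $\mathcal G_j$, and a narrow task satisfies
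\[
\Pr(Y_j>H\mid\mathcal G_j)\ge H^{-3q}\ge K^{-6q}\ge M^{-6/7}.
\]

Suppose that $f\le H$. Every task holds its machines for at least one unit of time, so $\sum_jx_j\le MH=qN/2$. Hence at least $\lceil N/2\rceil$ tasks are narrow, and all of them have $Y_j\le H$. Conditioning successively on the first $\lceil N/2\rceil$ narrow launches gives
\[
\Pr(f\le H)\le(1-M^{-6/7})^{N/2}\le\exp(-KM^{1/7}/2)\le\frac12 .
\]
Thus $\OPT_{\rm clone}\ge H/2=qK/4\ge(q/28)\OPT_{\rm det}$. Finally, $q=(1+o(1))\lambda/7$, so $q/28\ge\lambda/200$ for all sufficiently large $M$.
\end{proof}

\end{document}
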